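# Complementary Labels with Augmented Classes Can Replace Ordinary Labels, Relative to an Oracle with Public-Key Encryption

Claude

*Autonomous unpublished manuscript*

## Abstract

In Complementary Labels Learning with Augmented Classes (CLLAC), an unbiased risk estimator shows that weak labels carry enough information to learn. It does not show that an efficient supervised learner has an efficient weakly supervised counterpart. We prove that it does, with probability one, relative to a random oracle together with a PSPACE oracle. Given the mixture proportion, any supervised learner can then be matched up to error $\varepsilon$, on every distribution, with polynomial overhead. For deterministic labels and distribution-free learners, the mixture proportion and a bounded shift of the class probabilities may both be unknown. The same results hold relative to an oracle under which exponentially secure public-key encryption exists. Hence no relativizing proof can deduce from one-way functions, or even from public-key encryption, that CLLAC, positive-unlabeled learning or learning with random classification noise of known rate is harder than PAC learning. The main step is a lemma on random oracles that turns indistinguishability of single examples, under tests that never query the random oracle, into indistinguishability of whole training sets.

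**Keywords:** Complementary Labels, Augmented Classes, Unbiased Estimator, Random Oracle

## 1. Introduction

A complementary label names one class to which an instance does not belong [1]. Li, Zhang, Xu, Xu and Zhang [2] combined this form of supervision with *augmented classes*, which occur at test time but never among the labeled data. Their learner receives complementary labels from the known classes and unlabeled instances from the test distribution. The purpose of this setting, called CLLAC, is to obtain from such data what ordinary labels would have provided.

Previous methods pursue this goal by rewriting the risk. Ishida et al. [3] did so for complementary labels, Zhang et al. [4] for augmented classes, and Li et al. [2] for both together. Garg et al. [5] studied augmented classes when the class probabilities also shift. An unbiased estimator suffices to run any learner that uses its data only through averages. This is the basis of Kearns's theorem for classification noise [6] and of its analogue for positive and unlabeled data [7]. Without an unbiased estimator, even multiclass linear classification can be hard for such learners [8].

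However, an arbitrary learner may use many labels jointly and fail if one of them is wrong, and minimizing the rewritten risk in its place may be intractable. The classical evidence of a real gap is the conjectured hardness of learning parities with noise [6, 9], which is a specific algebraic assumption. Several other learning models have been separated from one-way functions alone: PAC from online learning [10], private from online learning [11], and malicious from nasty noise under a fixed distribution [12]. It is natural to ask whether generic hardness also separates weak labels from ordinary ones.

In this paper, we show that it cannot do so by any relativizing argument. Relative to a random oracle and a PSPACE oracle, every supervised learner can be run from CLLAC data with polynomial overhead when the mixture proportion is known (Theorem 5). The data distribution may depend on the oracle and need not be efficiently samplable. For distribution-free learning with deterministic labels, we also handle an unknown mixture proportion and a bounded class shift (Theorem 6), the two issues that [2] examines experimentally. Both results hold relative to an oracle that provides public-key encryption (Corollary 8). We know of no earlier oracle under which one-way functions exist and every PAC learnable class is learnable from noisy labels.

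The method produces pseudo-labels that the given learner cannot tell from true labels. Its outer loop is the boosting construction of Trevisan, Tulsiani and Vadhan [13], also used for outcome indistinguishability [14]. The usual hybrid argument from one example to many is not enough here. It yields tests that have true labeled examples built in and query the random oracle, and a weakly supervised learner cannot search over those tests. Our main contribution, Lemma 3, removes this obstacle. It borrows the collection of likely queries from Impagliazzo and Rudich [15], the amortization of oracle-dependent advice from [16, 17], and the design of lines from Nisan and Wigderson [18]. Barriers of a similar spirit, for pseudorandom codes, appear in [19, 20].

All of our efficiency statements are relativized, and the polynomials are very large. The PSPACE oracle cannot simply be dropped, since the result would then give an efficient algorithm for parities with noise.

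## 2. Preliminaries

This section fixes the data model and the model of computation.

### 2.1 Complementary Labels and Augmented Classes

Let $\mathcal X=\{0,1\}^n$ and $\mathcal Y=\{1,\dots,K,ac\}$, where $ac$ stands for all augmented classes. The test distribution $\mu$ is any distribution on $\mathcal X\times\mathcal Y$ with mixture proportion $\theta=\mu(y\ne ac)>0$. We write $\mu_X$ for its marginal and $\mu(\varphi)$ for the expectation of $\varphi$.

A *complementary example* $(x,\bar y)$ is obtained by drawing $(x,y)$ from $\mu$ conditioned on $y\neq ac$, and then $\bar y$ uniformly from $\{1,\dots,K\}\setminus\{y\}$. A CLLAC learner receives independent complementary examples and independent draws from $\mu_X$. When $K=1$ we omit $\bar y$, which gives positive-unlabeled learning.

A concept class is *efficiently PAC learnable* if one algorithm, under every input distribution, reaches error $\varepsilon$ with probability $1-\delta$ from ordinary labels. Its time must be polynomial in $n$, $K$, the concept size, $1/\varepsilon$ and $1/\delta$. Hypotheses may be arbitrary polynomial-time oracle programs. Algorithms may toss coins of rational bias.

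### 2.2 Random Oracles

Let $W$ be a fixed PSPACE-complete language, and let $H:\{0,1\}^*\to\{0,1\}$ have independent uniform values. The *transcript* of a computation is the set of pairs $(q,H(q))$ that it reads.

An oracle $O$ is *transparent* if it is computed from $H$ in deterministic polynomial time, and the transcript of that computation can be recovered in polynomial time from the query to $O$ and its answer. The oracle $H$ itself is transparent. Access to $O$ need not give free access to $H$, and Section 4.3 uses this to obtain public-key encryption.

## 3. Methodology

We first formalize the pseudo-labeling problem, then describe the algorithm, and finally state its guarantee. Proofs are in the appendix.

### 3.1 Problem Formalization

A *$(\Lambda,\beta)$-estimator* for $\mu$ returns independent copies of a random signed measure $\xi$, given as a polynomial-size list of examples with rational weights. For every $\varphi:\mathcal X\times\mathcal Y\to[0,1]$, it must satisfy
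$$|\xi(\varphi)|\le\Lambda,\qquad |\mathbb E\,\xi(\varphi)-\mu(\varphi)|\le\beta .$$
The risk rewriting of [2] supplies one.

**Lemma 1** ([2, Lemma 1], following [3, 4]). *Let $K\ge2$, let $(x,\bar y)$ be a complementary example, and let $x'\sim\mu_X$. Then*
$$\xi(\varphi)=\theta\Big[\sum_{j=1}^K\varphi(x,j)-(K-1)\varphi(x,\bar y)-\varphi(x,ac)\Big]+\varphi(x',ac)$$
*is a $(K,0)$-estimator for $\mu$.*

An irrational $\theta$ can be rounded at the cost of an exponentially small bias. For binary labels flipped with known probability $\eta<1/2$, the standard correction
$$\xi(\varphi)=\frac{(1-\eta)\varphi(x,\tilde y)-\eta\,\varphi(x,\tilde y^{\,c})}{1-2\eta}$$
is a $(1/(1-2\eta),0)$-estimator. Here $\tilde y$ is the observed label and $\tilde y^{\,c}$ is the other one.

A *procedure of size $T$* is a deterministic program $A$ with oracles $W$ and $H$ that maps $m$ labeled examples to one bit. Its description, which includes $n,K,m$, has at most $T$ bits. Its input length, its running time and $K+1$ are also at most $T$. We write $A^H(\nu)$ for its acceptance probability on inputs drawn from $\nu$.

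A *labeler* $g$ assigns to each $x$ a distribution $g(\cdot\mid x)$ on $\mathcal Y$. Let $\mu_g$ be the law of $(x,y)$ with $x\sim\mu_X$ and $y\sim g(\cdot\mid x)$. We write $\{\mu,\lambda\}^m$ for the set of product distributions whose factors are each $\mu$ or $\lambda$. The goal is a labeler for which $A^H(\nu)$ is nearly the same for all $\nu\in\{\mu,\mu_g\}^m$.

### 3.2 Pseudo-Labeling with the Unbiased Estimator

**Traces.** Put $r=T^{57}$. A *context* $\sigma$ is a list of $r$ tuples, each of $m$ labeled examples. For each of these tuples, each position $i\le m$ and each $y\in\mathcal Y$, run $A$ on the tuple with its $i$-th entry replaced by $(x,y)$. The union of the resulting transcripts is the *trace* $a_\sigma(x)$.

**Tests.** A *test* is a deterministic Boolean program with oracle $W$ only, whose description length and running time are at most $S$. Here $S$ is a sufficiently large fixed power of $T$, determined in Step 5 of Appendix C. A test is applied to $(x,y,a_\sigma(x))$, so for fixed $\sigma$ it is a function of $(x,y)$. Define
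$$d_\sigma(\mu,\lambda)=\max_{\text{tests }\varphi}\big[\mu(\varphi)-\lambda(\varphi)\big],\qquad D(\mu,\lambda)=\mathbb E_{\sigma\sim\lambda^{mr}}\,d_\sigma(\mu,\lambda).$$
Both quantities are nonnegative, since constant functions are tests.

**The algorithm.** Put $\tau=T^{-16}/8$, $N=T/\tau^2$ and $J=\lceil 2(S+2)(\Lambda+1)^2/\tau^2\rceil$. For $t=1,\dots,N$, do the following.

1. Set $g_t(y\mid x)\propto\prod_{s<t}\big(1+\tau\varphi_s(x,y,a_{\sigma_s}(x))\big)$.
2. Draw a context $\sigma_t$ from $\mu_{g_t}^{mr}$, using unlabeled data.
3. Draw fresh estimates $\xi_1,\dots,\xi_J$ and fresh examples $z_1,\dots,z_J\sim\mu_{g_t}$.
4. With context $\sigma_t$, choose a test $\varphi_t$ maximizing $\sum_{j}[\xi_j(\varphi)-\varphi(z_j)]$.

Return $g=g_t$ for a uniformly random $t\le N$.

Once the traces of the sampled points have been computed, step 4 does not involve $H$. It is a search in polynomial space, which the oracle $W$ performs.

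**Proposition 2.** *Fix any $H$, and suppose the algorithm has draws from $\mu_X$ and a $(\Lambda,\tau)$-estimator for $\mu$. With oracle $W$, the algorithm and its output labeler run in time $\mathrm{poly}(T,\Lambda)$. They use $H$ only by running $A$ and reading its transcripts. Moreover,*
$$\mathbb E\,D(\mu,\mu_g)\le T^{-16}.$$

### 3.3 Theoretical Analysis

**From one example to a training set.** Proposition 2 controls tests that see one example and cannot query $H$. The procedure $A$ sees $m$ examples and queries $H$ adaptively. The next lemma connects the two.

**Lemma 3.** *Let $T\ge20$. With probability at least $1-2^{-T}$ over $H$, the following holds simultaneously for all procedures $A$ of size $T$ and all distributions $\mu,\lambda$ on examples. If $D(\mu,\lambda)\le T^{-14}$, then*
$$|A^H(\nu)-A^H(\lambda^m)|\le 10\,T^{-2}\qquad\text{for all }\nu\in\{\mu,\lambda\}^m .$$

The distributions are chosen after $H$, so their examples may carry information about it. A single example, however, can bias only a limited number of oracle values. The proof shows that the values which matter lie in the traces of the individual examples or in one common set of polynomial size. That set can be written into a test, so the algorithm never has to locate it by queries.

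**Guarantee for the pseudo-labels.** Combining the two results gives the main theorem.

**Theorem 4.** *For almost every $H$ there is $T_0$ with the following property. Let $T\ge T_0$, let $A$ be a procedure of size $T$, and let $\mu$ be any distribution. Given draws from $\mu_X$ and a $(\Lambda,T^{-16}/8)$-estimator, the algorithm returns, with probability at least $1-T^{-2}$, a labeler $g$ such that*
$$|A^H(\nu)-A^H(\mu^m)|\le 1/T\qquad\text{for all }\nu\in\{\mu,\mu_g\}^m .$$

## 4. Consequences

We apply Theorem 4 to three questions: (Q1) matching a supervised learner, (Q2) handling unknown and shifted class probabilities, and (Q3) whether cryptographic hardness can force a gap. Throughout, $H$ lies in the probability-one set of Theorem 4, $O$ is any transparent oracle, and all algorithms have access to $W$ and $O$ only.

### 4.1 Comparison with Supervised Learning

**Theorem 5.** *Let $L$ be a supervised learner whose training and prediction take time at most $t$. There is a learner $L'$ which, given $\varepsilon$, $\theta$ and CLLAC data from any distribution $\mu$, runs in time $\mathrm{poly}(t,n,K,1/\varepsilon)$ and satisfies*
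$$\mathbb E\,\mathrm{err}_\mu(L')\le\mathbb E\,\mathrm{err}_\mu(L)+\varepsilon ,$$
*where $L$ is trained on ordinary examples from $\mu$.*

*More generally, CLLAC data may be replaced by draws from $\mu_X$ and a $(\Lambda,\beta_0)$-estimator. Here $\beta_0=1/\mathrm{poly}(t,n,K,1/\varepsilon)$ does not depend on $\Lambda$, and the time is also polynomial in $\Lambda$.*

The comparison holds for each distribution separately. Realizable, agnostic and distribution-specific guarantees on the expected error therefore all transfer.

### 4.2 Unknown Class Priors and Class Probability Shift

Let $c:\mathcal X\to\mathcal Y$ be the target concept. Complementary examples now come from a distribution $P$ on $\{x:c(x)\ne ac\}$. Unlabeled and test instances come from a distribution $Q$ with
$$Q(x)=w_{c(x)}P(x)\qquad\text{whenever }c(x)\neq ac .$$
The weights $w_1,\dots,w_K\in[0,\Gamma]$ are unknown, and only the bound $\Gamma\ge1$ is given. Without shift, every $w_j$ equals the unknown $\theta$ and one can take $\Gamma=1$. If every known class has $P$-probability at least $1/\Gamma$, then every shift is covered.

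**Theorem 6.** *Relative to $(W,O)$, every efficiently PAC learnable class is also efficiently learnable in this model, with error measured under $Q$ and time also polynomial in $\Gamma$.*

The case $K=\Gamma=1$ is positive-unlabeled learning with an unknown class prior.

### 4.3 An Oracle with Public-Key Encryption

For $s,p,u,v\in\{0,1\}^k$, read from disjoint addresses of $H$ the random values $h_0(s)\in\{0,1\}^k$, $h_1(p,u)\in\{0,1\}^k$ and $h_2(p,v)\in\{0,1\}$. Let $O^*$ answer three kinds of queries:
$$\begin{aligned}
\mathrm{Gen}(s)&=h_0(s),\\
\mathrm{Enc}(p,u)&=(v,\,h_2(p,v)) &&\text{with } v=h_1(p,u),\\
\mathrm{Dec}(s,v)&=(p,\,h_2(p,v)) &&\text{with } p=h_0(s).
\end{aligned}$$
Every value that is read appears in the answer, so $O^*$ is transparent.

The secret key is a random $s$, and the public key is $p=h_0(s)$. A bit $b$ is encrypted with a random $u$ as $(v,\,b\oplus h_2(p,v))$. One call to Dec recovers it.

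**Proposition 7.** *For almost every $H$ and all large $k$, no program with oracles $(W,O^*)$ whose description length and running time are at most $2^{k/10}$ guesses a uniform bit from its encryption and the public key with probability $1/2+2^{-k/5}$ or more.*

**Corollary 8.** *There is an oracle relative to which public-key encryption is exponentially secure against non-uniform adversaries, and every efficiently PAC learnable class is efficiently learnable:*

1. *from CLLAC data, with unknown mixture proportion and unknown, polynomially bounded class weights;*
2. *if it is binary, from positive and unlabeled data;*
3. *if it is binary, under random classification noise of any known rate $\eta<1/2$, in time also polynomial in $1/(1-2\eta)$.*

Learning is not trivial relative to this oracle. By the argument of Kearns and Valiant [21], the decryption functions cannot be learned even from ordinary labels. In particular, minimizing the empirical risk over a concept class remains intractable in general.

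## 5. Conclusion

Relative to a random oracle and a PSPACE oracle, the unbiased estimator of Li et al. is enough to simulate any supervised learner with polynomial overhead. This remains true relative to an oracle that provides public-key encryption. A proof that complementary labels or augmented classes make learning computationally harder must therefore use a stronger or more structured assumption, or a technique that does not relativize.

It remains to determine which other primitives, such as homomorphic encryption, are compatible with this equivalence, and how far the overhead can be reduced.

## Appendix A. Proof of Lemma 1

Given a known-class example $(x,y)$, the mean of $(K-1)\varphi(x,\bar y)$ is $\sum_{j\le K,\,j\ne y}\varphi(x,j)$. Hence
$$\mathbb E\,\xi(\varphi)=\theta\,\mathbb E_\mu[\varphi(x,y)-\varphi(x,ac)\mid y\ne ac]+\mathbb E_\mu\,\varphi(x,ac)=\mu(\varphi).$$
The bracket in the definition of $\xi$ equals
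$$\sum_{j\le K,\,j\ne\bar y}\varphi(x,j)-(K-2)\varphi(x,\bar y)-\varphi(x,ac),$$
which lies in $[-(K-1),K-1]$. Thus $|\xi(\varphi)|\le K$. ∎

## Appendix B. Proof of Proposition 2

A trace requires $rm(K+1)$ runs of $A$, and evaluating $g_t$ requires fewer than $N$ traces. With the remark on step 4, this proves the claims on time and oracle use.

Write $\lambda_t=\mu_{g_t}$. Fix $(x,y)$, and let $Z$ be the sum over all labels of the weights in step 1 after $N$ rounds. Then
$$\exp\Big((\tau-\tau^2)\sum_t\varphi_t(x,y)\Big)\le Z\le(K+1)\exp\Big(\tau\sum_t\mathbb E_{y'\sim g_t(\cdot\mid x)}\varphi_t(x,y')\Big).$$
Taking logarithms and averaging over $(x,y)\sim\mu$ gives
$$\frac1N\sum_t[\mu(\varphi_t)-\lambda_t(\varphi_t)]\le\tau+\frac{\ln(K+1)}{\tau N}\le2\tau .$$

There are fewer than $2^{S+1}$ tests, and each summand in step 4 has absolute value at most $\Lambda+1$. By Hoeffding's maximal inequality, the expected largest deviation of the empirical averages from their means is at most $(\Lambda+1)\sqrt{2(S+2)/J}\le\tau$. The bias adds at most $\tau$. Since $\varphi_t$ maximizes the empirical average,
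$$\mathbb E\,d_{\sigma_t}(\mu,\lambda_t)\le\mathbb E[\mu(\varphi_t)-\lambda_t(\varphi_t)]+4\tau .$$
The left side equals $\mathbb E\,D(\mu,\lambda_t)$. Averaging over $t$ gives $\mathbb E\,D(\mu,\mu_g)\le6\tau<T^{-16}$. ∎

## Appendix C. Proof of Lemma 3

Recall that $r=T^{57}$ and $m\le T$. Put
$$\Delta_1=T^5,\quad\Delta_2=T^{27},\quad B=T^{14},\quad M=T^{58},\quad\delta_e=\sqrt{8T/\Delta_e}\quad(e=1,2).$$
In set operations we identify a transcript with its set of queries.

For a transcript $E$, the *$E$-simulation* of $A$ answers a query to $H$ from $E$ when possible. Otherwise it answers with a new fair bit, and repeats that bit if the query recurs. A simulation never queries $H$.

**Step 1: scripts.** A *script* consists of a procedure $A$ and $B$ blocks. Each block contains:

- a context $\sigma$, an $m$-tuple $z'$ of examples, and a string $\rho\in\{0,1\}^T$;
- for each type $e\in\{1,2\}$, an array of examples $z^e_{i,\alpha}$ with $i\le m$ and $\alpha\in\mathbb Z_M$.

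A block takes at most $(r+2+2M)T$ bits, so there are at most $2^{4BMT}$ scripts.

A *cell* of type $e$ is a set of positions $\{(i,\alpha+bi):i\le m\}$ in array $e$, where $\alpha\in\mathbb Z_M$ and $1\le b\le\Delta_e$. Each position lies in exactly $\Delta_e$ cells. Two distinct cells share at most one position, because $|(b-b')(i-i')|<M$. Cells of different arrays are disjoint.

A script is executed block by block. In each block, first compute the traces of all array entries and of all entries of $z'$. Then run $A^H$ on the tuple of every cell, in a fixed order. Let $F_k$ be the transcript accumulated before block $k$. Its size is at most a fixed power of $T$.

Consider a cell of block $k$ with tuple $z=(z_1,\dots,z_m)$, where $z_i=(x_i,y_i)$. Let $R$ be the whole transcript just before its run. Then
$$R=E(z)\cup G\cup N_1\cup\dots\cup N_m,\qquad E(z)=F_k\cup\bigcup_{i}a_\sigma(x_i),$$
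where:

- $N_i$ is the union of the transcripts of the earlier cells through the $i$-th position of this cell, so $|N_i|\le\Delta_eT$;
- $G$ consists of the traces at all other positions of the block, the traces of $z'$, and the transcripts of the earlier cells of the block that are disjoint from this cell.

For a real or simulated run on $z$, let $U$ be its set of queries outside $E(z)$. Let $z^{(i)}$ be $z'$ with its $i$-th entry replaced by $z_i$. Let $U_i'$ be the set of queries outside $E(z^{(i)})$ made by the $E(z^{(i)})$-simulation on $z^{(i)}$ with coins $\rho$. We use four statistics of a run on $z$, all with values in $[0,1]$:
$$\begin{aligned}
\mathsf{out}&=\text{its output}, & \mathsf{ov}&=\frac1{mT}\sum_i|U\cap U_i'|,\\
\mathsf{far}&=\mathbf 1[U\cap G\neq\emptyset], & \mathsf{near}&=\mathbf 1\Big[U\cap\bigcup_iN_i\ne\emptyset\Big].
\end{aligned}$$

**Step 2: a good oracle.** Fix a script, a type $e$ and a statistic $f$, and expose the random oracle as the script runs. The sets $E(z)$, $G$, $N_i$ and $U_i'$ are determined before the run of a cell. Given the past, that run is distributed as the $R$-simulation. Therefore the differences
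$$f(\text{real run})-\mathbb E\,f(R\text{-simulation}),$$
taken over the $BM\Delta_e$ cells of type $e$, are martingale differences in $[-1,1]$. By Azuma's inequality, their average exceeds $\delta_e$ in absolute value with probability at most $2\exp(-4BMT)$.

A union bound over scripts, types and statistics gives failure probability at most
$$16\cdot2^{4BMT}\exp(-4BMT)\le2^{-T}.$$
**From now on, fix an $H$ for which all these bounds hold.**

**Step 3: a random script.** Take any $A,\mu,\lambda,\nu$ as in the lemma. In every block, draw independently:

- $\sigma\sim\lambda^{mr}$, $z'\sim\lambda^m$, and a uniform $\rho$;
- each $z^1_{i,\alpha}$ from the $i$-th factor of $\nu$;
- each $z^2_{i,\alpha}$ from $\lambda$.

Choose a cell of type $e$ uniformly from all blocks. Its tuple is independent of $(F_k,\sigma,z',\rho)$, and has law $\nu$ if $e=1$ and $\lambda^m$ if $e=2$. Let $\mathrm{real}_e(f)$, $\mathrm{past}_e(f)$ and $\mathrm{loc}_e(f)$ be the expectations of $f$ on the real run, the $R$-simulation and the $E(z)$-simulation. Step 2 holds for every script, so
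$$|\mathrm{real}_e(f)-\mathrm{past}_e(f)|\le\delta_e.\tag{1}$$

The set $G$ is independent of the cell's tuple and is contained in $F_{k+1}$. Let $\omega(q)$ be the probability that a real run on a tuple of type $e$ queries $q$. Then $\sum_q\omega(q)\le T$, and the sets $F_{k+1}\setminus F_k$ are disjoint. Hence
$$\mathrm{real}_e(\mathsf{far})\le\frac1B\,\mathbb E\sum_{k=1}^B\ \sum_{q\in F_{k+1}\setminus F_k}\omega(q)\le\frac TB.\tag{2}$$

Couple the two simulations so that they agree until the first query in $R\setminus E(z)$. If that query lies in $G$, both have $\mathsf{far}=1$. Otherwise both have $\mathsf{near}=1$. So they diverge with probability at most
$$\mathrm{past}_e(\mathsf{far})+\min\{\mathrm{past}_e(\mathsf{near}),\ \mathrm{loc}_e(\mathsf{near})\}.$$
With (1) and (2), every statistic satisfies
$$|\mathrm{real}_e(f)-\mathrm{loc}_e(f)|\le2\delta_e+\frac TB+\min\{\mathrm{real}_e(\mathsf{near})+\delta_e,\ \mathrm{loc}_e(\mathsf{near})\}.\tag{3}$$

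**Step 4: runs on $\lambda^m$.** Consider type 2 and fix $i$. Let $\omega(q\mid z_i)$ be the probability that the real run queries $q$ when the other $m-1$ examples are drawn from $\lambda$. The trace $a_\sigma(x_i)$ contains $r$ independent runs of this kind. Since $\omega(1-\omega)^r\le1/r$ for $\omega\in[0,1]$,
$$\mathbb E_\sigma\sum_{q\notin a_\sigma(x_i)}\omega(q\mid z_i)^2\le\sum_q\omega(q\mid z_i)^2\big(1-\omega(q\mid z_i)\big)^r\le\frac Tr.$$

Let $V$ be a set of at most $v$ queries, determined by $z_i$ and by parts of the script outside the cell. The other entries of the cell are independent of $(V,\sigma,z_i)$. The Cauchy–Schwarz and Jensen inequalities therefore give, for the real run,
$$\mathbb E|U\cap V|\le\mathbb E\sum_{q\in V\setminus a_\sigma(x_i)}\omega(q\mid z_i)\le\sqrt{vT/r}.$$
This applies to $V=U_i'$. It also applies to $V=N_i$, because two cells share at most one position. We obtain
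$$\mathrm{real}_2(\mathsf{ov})\le r^{-1/2},\qquad\mathrm{real}_2(\mathsf{near})\le T^2\sqrt{\Delta_2/r}=T^{-13}.$$
Since $\delta_2=\sqrt8\,T^{-13}$ and $T/B=T^{-13}$, inequality (3) yields
$$|A^H(\lambda^m)-\mathrm{loc}_2(\mathsf{out})|\le11\,T^{-13},\qquad\mathrm{loc}_2(\mathsf{ov})\le11\,T^{-13}.\tag{4}$$

**Step 5: changing the labels in the simulation.** For a product law $\pi$, let $C(\pi)$ be the expectation of $\mathsf{ov}$ on the $E(z)$-simulation when both $z$ and $z'$ are drawn independently from $\pi$. The variables $F_k,\sigma,\rho$ keep their laws from Step 3. In particular, $C(\lambda^m)=\mathrm{loc}_2(\mathsf{ov})$.

The simulated values of $\mathsf{out}$ and $\mathsf{ov}$ can be computed from $F_k$, the examples, their traces and the coins, with no query to $H$. Fix all these data except one example and its trace. Then the output, each threshold of $\mathsf{ov}$, and their negations are computed by $W$-programs whose length and time are at most a fixed power of $T$. Choose $S$ to be that power, so that these programs are tests. None of $r,B,M,\Delta_e$ depends on $S$.

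The statistic $\mathsf{ov}$ is an average of its threshold indicators. So for fixed $F_k$ and $\sigma$, changing the law of one example from $\lambda$ to $\mu$ changes the expectation of either statistic by at most $d_\sigma(\mu,\lambda)$. Change the examples one at a time, average over $\sigma$, and use $D(\mu,\lambda)\le T^{-14}$. This gives
$$|\mathrm{loc}_1(\mathsf{out})-\mathrm{loc}_2(\mathsf{out})|\le T^{-13},\qquad C(\nu)\le C(\lambda^m)+2T^{-13}\le13\,T^{-13}.\tag{5}$$

**Step 6: runs on $\nu$.** Consider type 1. Let $\omega_i^*(q)$ be the probability that $q\in U$ in the $E(z)$-simulation, given $(F_k,\sigma,z_i)$. In the experiment defining $C(\nu)$, the sets $U$ and $U_i'$ are independent and identically distributed given these variables. Therefore
$$\sum_i\mathbb E\sum_q\omega_i^*(q)^2=mT\,C(\nu).$$
The set $N_i$ does not depend on the other entries of the cell or on the coins of the simulation. By Cauchy–Schwarz and (5),
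$$\mathrm{loc}_1(\mathsf{near})\le\sum_i\mathbb E\sum_{q\in N_i}\omega_i^*(q)\le\sqrt{m\Delta_1T\cdot mT\,C(\nu)}\le\sqrt{13}\,T^{-2}.$$
Since $\delta_1=\sqrt8\,T^{-2}$, inequality (3) gives
$$|A^H(\nu)-\mathrm{loc}_1(\mathsf{out})|\le(2\sqrt8+\sqrt{13})\,T^{-2}+T^{-13}.$$
Adding the first inequalities of (4) and (5),
$$|A^H(\nu)-A^H(\lambda^m)|\le9.3\,T^{-2}+13\,T^{-13}\le10\,T^{-2}.\qquad∎$$

## Appendix D. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* By the Borel–Cantelli lemma, almost every $H$ satisfies the conclusion of Lemma 3 for all $T\ge T_0$, for some $T_0\ge20$. By Proposition 2 and Markov's inequality, $D(\mu,\mu_g)\le T^{-14}$ with probability at least $1-T^{-2}$. On this event, $A^H(\nu)$ and $A^H(\mu^m)$ are both within $10T^{-2}$ of $A^H(\mu_g^m)$. They differ by at most $20T^{-2}\le1/T$. ∎

*Proof of Theorem 5.* Suppose $L$ uses $m-1$ examples. Draw and fix its coins, including those used for prediction. Let $A$ train $L$ on the first $m-1$ inputs and accept exactly when the hypothesis misclassifies the last input. Calls to $O$ are computed from $H$. Then $A$ has size at most some $T=\mathrm{poly}(t,n,K,1/\varepsilon)$, and we take $T\ge\max\{T_0,2/\varepsilon\}$. Put $\beta_0=T^{-16}/8$.

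The learner $L'$ computes $g$ for this $A$. It then trains $L$, with the same coins, on $m-1$ fresh draws from $\mu_g$. Proposition 2 needs only runs of $A$ and their transcripts, so by transparency $L'$ needs only the oracles $W$ and $O$.

Given the coins and $g$, the expected error of $L'$ is $A^H(\mu_g^{m-1}\times\mu)$, and that of $L$ is $A^H(\mu^m)$. By Theorem 4, the expected difference is at most $1/T+T^{-2}\le\varepsilon$. For CLLAC data, Lemma 1 supplies the estimator. When $K=1$, omit its term containing $\bar y$ and take $\Lambda=2$. ∎

## Appendix E. Proof of Theorem 6

Apply Theorem 5 to the PAC learner and use Markov's inequality. This gives a routine which, for any distribution labeled by $c$, reaches error $\alpha$ with probability $1-\delta'$. It needs unlabeled draws and a $(\Lambda,\beta_0)$-estimator, where $\beta_0$ is inverse polynomial and does not depend on $\Lambda$. We clock the routine so that it also halts on invalid estimators.

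Replace $Q$ by $(Q+P)/2$ and halve $\varepsilon$. We may then assume $1/2\le w_j\le\Gamma$. Put $\alpha=\varepsilon/(24K\Gamma)$ and $\delta'=\delta/(2K+2)$. Choose an inverse polynomial $\zeta$ with $16K\Gamma\zeta/\varepsilon\le\beta_0\le1$.

**Known classes.** Run the routine on $P$ with target error $\zeta$, using Lemma 1 with $\theta=1$. Replace any prediction $ac$ by $1$. This gives $f:\mathcal X\to\{1,\dots,K\}$ with $P(f\ne c)\le\zeta$. For $K=1$, take $f\equiv1$.

Let $X_j=\{f=j\}$, with indicator $\mathbf 1_j$. Estimate $Q(X_j)$ by $\hat q_j$ to within $\zeta$. Skip every $j$ with $\hat q_j<\varepsilon/(4K)$.

**Augmented classes.** For each remaining $j$ and each $v$ in a $\zeta$-grid of $[0,\Gamma]$, define, with $x\sim P$ and $x'\sim Q$,
$$\xi(\varphi)=\frac{\mathbf 1_j(x')\varphi(x',ac)+v\,\mathbf 1_j(x)\big[\varphi(x,j)-\varphi(x,ac)\big]}{\hat q_j}.$$
Its absolute value is at most $4K(1+\Gamma)/\varepsilon$. The shift model gives the identity
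$$\mathbb E_Q[\mathbf 1_j\varphi(x,c(x))]=\mathbb E_Q[\mathbf 1_j\varphi(x,ac)]+\mathbb E_P\big[\mathbf 1_j\,w_{c(x)}\big(\varphi(x,c(x))-\varphi(x,ac)\big)\big].$$

Suppose $|v-w_j|\le\zeta$. Replacing $c(x)$ by $j$ in the last term costs at most $2\Gamma\zeta$, and replacing $w_j$ by $v$ costs at most $\zeta$. Allowing also for the error in $\hat q_j$, the bias of $\xi$ for $Q(\cdot\mid X_j)$ labeled by $c$ is at most $(2\Gamma+2)\zeta/\hat q_j\le\beta_0$.

Run the routine for every $v$, drawing from $Q(\cdot\mid X_j)$ by rejection. Let $Z_v\subseteq X_j$ be the set on which the resulting hypothesis predicts $ac$, and let $Z^*=X_j\cap\{c=ac\}$. For a grid point within $\zeta$ of $w_j$, we have $Q(Z_v\triangle Z^*)\le\alpha$ with probability at least $1-\delta'$.

**Selection.** For $Z\subseteq X_j$, put $s(Z)=Q(Z)-2\Gamma P(Z)$. The bounds on the weights give
$$Q(Z\setminus Z^*)/\Gamma\le P(Z)\le2\,Q(Z\setminus Z^*).$$
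Consequently,
$$Q(Z\triangle Z^*)\le Q(Z^*)-s(Z)\le4\Gamma\,Q(Z\triangle Z^*).$$
Estimate all scores $s(Z_v)$ to within $\alpha$ from fresh data, and keep the set with the largest estimate. It differs from $Z^*$ on $Q$-mass at most $4\Gamma\alpha+2\alpha\le6\Gamma\alpha$.

Predict $ac$ on the selected sets and $f(x)$ elsewhere. The skipped sets, the errors of $f$ and the selected sets together contribute at most
$$(\varepsilon/4+K\zeta)+\Gamma\zeta+6K\Gamma\alpha\le\varepsilon .$$
Only $K+1$ runs of the routine need to succeed. Polynomially many samples make all the estimates and the rejection sampling succeed with probability $1-\delta/2$. ∎

## Appendix F. Proofs of Proposition 7 and Corollary 8

*Proof of Proposition 7.* We use the multi-instance method for non-uniform security; see [22]. Fix an adversary. Suppose that at most $V\le2^{k-2}$ values of $h_0,h_1,h_2$ are exposed in total, before and during one game.

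Except with probability $O(V2^{-k})$, the value $h_0(s)$ was not previously exposed and $p$ occurs in no previously exposed entry. Then $h_1(p,u)$ and the mask $h_2(p,v)$ are fresh. The adversary can read the mask only by a call containing a preimage of $p$ under $h_0$, or of $v$ under $h_1(p,\cdot)$. Until it makes such a call, $s$ and $u$ are uniform among the untried values, so each call has probability $O(2^{-k})$ of being one. The adversary therefore wins with conditional probability at most $1/2+O(V2^{-k})$.

Play $\ell=\lceil2^{k/2}\rceil$ independent games with the same $H$. Then $V=O(2^{0.6k})$. If $\pi_H$ is the winning probability for fixed $H$, we get
$$\mathbb E_H\,\pi_H^{\ell}\le\big(1/2+O(2^{-0.4k})\big)^{\ell}.$$
By Markov's inequality, for large $k$,
$$\Pr_H\big[\pi_H\ge1/2+2^{-k/5}\big]\le\exp(-2^{0.3k}).$$
There are at most $2^{2^{k/10}+1}$ adversaries. A union bound and the Borel–Cantelli lemma finish the proof. ∎

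*Proof of Corollary 8.* Choose $H$ satisfying both Theorem 4 and Proposition 7, and take the oracle $(W,O^*)$. Items 1 and 2 follow from Theorem 6. Item 3 follows from Theorem 5, the noise estimator of Section 3.1, and Markov's inequality. ∎
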